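# A Short Proof that Thompson Sampling with Less Exploration is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Yang, Xiao and Xu (2023) showed that $\epsilon$-Exploring Thompson Sampling ($\epsilon$-TS) is asymptotically optimal for Gaussian, Bernoulli, Poisson and Gamma rewards, with worst-case regret of order $\sqrt{VKT\log(eK\epsilon)}$. We give a short proof of this theorem that treats the four families at once. The posterior odds that the best arm is underestimated are dominated by a single supermartingale, and a moment of order $2/3$ controls their sum. This replaces the confidence bounds, the peeling, the grouping of arms by gap, and the distribution-specific estimates of the original analysis. Our upper bounds use only calculus and the inequalities of Chernoff and Ville.

## 1. Introduction

In a stochastic multi-armed bandit, a learner faces $K$ arms with unknown mean rewards $\mu_1,\dots,\mu_K$. In round $t$ it pulls an arm $A_t$ and sees an independent reward from that arm. Label the arms so that $\mu_1=\max_i\mu_i$, and put $\Delta_i=\mu_1-\mu_i$. The regret after $T$ rounds is

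$$R_\mu(T)=\mathbb E\sum_{t=1}^T\Delta_{A_t}.\tag{1.1}$$

An algorithm is *asymptotically optimal* if $R_\mu(T)/\log T$ tends to $\sum_{i:\Delta_i>0}\Delta_i/\mathrm{kl}(\mu_i,\mu_1)$, the constant in the lower bound of Lai & Robbins (1985). It is *minimax optimal* if its worst-case regret has the unimprovable order $\sqrt{KT}$ (Auer et al., 2002).

Thompson Sampling (TS; Thompson, 1933) scores each arm by a posterior sample and pulls the arm with the highest score. The $\epsilon$-TS algorithm of Jin et al. (2023) uses the sample with probability $\epsilon$ and the empirical mean otherwise. Their main theorem shows that $\epsilon=1/K$ meets both criteria for four standard reward families. This paper gives a simpler proof of that theorem.

**Earlier Analyses of Thompson Sampling.** Asymptotic optimality of TS was proved by Kaufmann et al. (2012) for Bernoulli rewards and by Korda et al. (2013) for exponential families. Agrawal & Goyal (2017) bound the time lost to underestimating the best arm by the expectation of

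$$\sum_s\Big(\frac1{G_s}-1\Big),\tag{1.2}$$

where $G_s$ is the probability, given its first $s$ rewards, that arm 1 scores at least $\mu_1-\delta$. This expectation is too large by a logarithmic factor to give the minimax rate, even for Gaussian rewards (Jin et al., 2021). Jin et al. (2022) therefore truncate (1.2) with a lower confidence bound. They combine this with anti-concentration estimates, either for Gaussian and Beta posteriors or for a specially designed sampling distribution.

The only proof of the full $\epsilon$-TS theorem that we know of is that of Jin et al. (2023). It groups the arms dyadically by gap and imports the truncated decomposition of Jin et al. (2022). It then controls the confidence bound by peeling and sums the confidence widths in a further lemma. Its two posterior estimates are each proved four times, once per family, using Beta–binomial and Gamma–Poisson identities and bounds on medians.

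**Our Approach.** The number of lost rounds is at most $T$, and $\min\{T,W\}\le T^{1/3}W^{2/3}$. So it suffices to bound the moment of order $2/3$ of (1.2). An exponent below $1$ removes the logarithm, and an exponent above $1/2$ lets us integrate the result over $\delta$.

The simplifications are as follows.

- All four priors are flat in the mean parameter, so each posterior is a normalized likelihood. We use two elementary properties of the variance function, and no distribution functions or medians.
- One supermartingale controls (1.2) for both the worst-case and the asymptotic bound. No confidence bound or peeling is needed.
- One integral over $\delta$ replaces the grouping of arms, and one change of variables bounds the posterior tail of a suboptimal arm.

**Notations.** We draw the rewards $r_{i1},r_{i2},\dots$ of each arm in advance, and the $s$-th pull of arm $i$ reveals $r_{is}$. The average of the first $s$ of them is $\hat\mu_{is}$, and $T_i(t)$ counts the pulls of arm $i$ before round $t$. We write $\mathrm{kl}(y,m)$ for the Kullback–Leibler divergence between the reward laws with means $y$ and $m$, and $\log_+=\max\{0,\log\}$. The symbol $\lesssim$ hides only universal constants.

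### 1.1. Additional Related Work

Several ingredients of our proof are known. The split into underestimation and overestimation, and the counting arguments for both, come from Agrawal & Goyal (2017); see also Lattimore & Szepesvári (2020, Chapter 36). Charging many suboptimal arms to one copy of (1.2) comes from Jin et al. (2022). Bounding posterior mass from below through the likelihood on a window just under $\mu_1$ is an idea of Jin et al. (2023). Integrating over the level of underestimation is familiar from MOSS (Audibert & Bubeck, 2009) and from Bubeck & Liu (2013).

Mixtures of likelihood ratios are classical in sequential analysis (Ville, 1939; Robbins, 1970), and Wang & Ramdas (2023) discuss improper mixtures. Likelihood ratios are also known to be supermartingales under one-sided hypotheses (see Grünwald & Koolen, 2025); we prove the quantitative version that we need. The recent preprint arXiv:2612.47415 uses supermartingales built from posterior tails to study limit laws of Bernoulli TS. What we add is the use of a mixture supermartingale and a fractional moment to control (1.2).

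Baudry et al. (2023), Qin et al. (2025) and Wang (2026) give general analyses of related randomized policies, whose sampling rules differ from that of $\epsilon$-TS.

## 2. $\epsilon$-Exploring Thompson Sampling

### 2.1. The Algorithm

The rewards come from one of the exponential families in Table 1, with means in the open interval $\mathcal M$. The law with mean $m$ has density $p_m(r)=\exp(\theta_mr-b(\theta_m))$ with respect to a base measure. Here $b'(\theta_m)=m$, and $v(m)=b''(\theta_m)$ is the variance.

*Table 1.* The four models, after $s$ rewards with average $\hat\mu$. Gamma laws are given by shape and rate.

| Reward | $\mathcal M$ | $v(m)$ | $V$ | Posterior of the mean |
|---|---|---|---|---|
| Gaussian | $\mathbb R$ | $\sigma^2$ | $\sigma^2$ | $\mathcal N(\hat\mu,\sigma^2/s)$ |
| Bernoulli | $(0,1)$ | $m(1-m)$ | $1/4$ | $\mathrm{Beta}(1+s\hat\mu,\,1+s-s\hat\mu)$ |
| Poisson | $(0,\infty)$ | $m$ | $\mu_1$ | $\mathrm{Gamma}(1+s\hat\mu,\,s)$ |
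| Gamma, shape $\alpha$ | $(0,\infty)$ | $m^2/\alpha$ | $\mu_1^2/\alpha$ | $\alpha/\beta$, where $\beta\sim\mathrm{Gamma}(\alpha s-1,\,s\hat\mu)$ |

These are the posteriors of Jin et al. (2023). Each comes from the flat prior on $\mathcal M$. For Gamma rewards, their prior $\mathrm d\beta/\beta^2$ is proportional to $\mathrm dm$ because $m=\alpha/\beta$. Thus the posterior $\Pi_{is}$ of arm $i$ after $s$ pulls has density proportional to the likelihood $L_{is}(m)=\prod_{j\le s}p_m(r_{ij})$.

> **Algorithm 1** ($\epsilon$-TS; Jin et al., 2023). In each round $t$:
>
> 1. Independently for each arm $i$, with $s=T_i(t)$, draw $a_i(t)\sim\Pi_{is}$ with probability $\epsilon$, and otherwise set $a_i(t)=\hat\mu_{is}$.
> 2. Pull an arm $A_t\in\arg\max_ia_i(t)$, using any tie-breaking rule.

Improper distributions call for two conventions.

- Each arm is first pulled once, which we encode as $a_i(t)=+\infty$ while $T_i(t)=0$. The original analysis also starts at $s=1$. For Bernoulli rewards the prior is proper, and our proof also covers starting directly from the prior with $\hat\mu_{i0}=0$.
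- For Gamma rewards with $1\le s\le1/\alpha$, the likelihood has infinite mass near $m=\infty$. As in Appendix A.2 of Jin et al. (2023), $\Pi_{is}$ is then the point mass at $+\infty$.

We use two properties of Table 1, for arguments in $\mathcal M$:

$$v(m)\le V\qquad(m\le\mu_1),\tag{P1}$$

$$v\big(m_0+c(m-m_0)\big)\le c^2v(m)\qquad(m_0\le m,\ c\ge1).\tag{P2}$$

Property (P1) is immediate, and so is (P2) for Gaussian rewards. In the other cases $v(m)/m^2$ is nonincreasing and $m\le m_0+c(m-m_0)\le cm$, which gives (P2).

Since $\partial_m\log p_m(r)=(r-m)/v(m)$, we have

$$\log\frac{L_{is}(m)}{L_{is}(z)}=s\int_m^z\frac{u-\hat\mu_{is}}{v(u)}\,\mathrm du,\qquad \mathrm{kl}(y,m)=\int_y^m\frac{u-y}{v(u)}\,\mathrm du.\tag{2.1}$$

For Bernoulli and Poisson rewards the second formula also holds at $y=0$. With (P1), it gives

$$\mathrm{kl}(y,m)\ge\frac{(y-m)^2}{2V}\qquad(y,m\le\mu_1).\tag{2.2}$$

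### 2.2. Minimax and Asymptotic Optimality

**Theorem 2.1.** *There is a universal constant $C$ such that, for every model in Table 1, every $\epsilon\in[1/K,1]$ and every $T\ge1$, the regret of $\epsilon$-TS satisfies*

$$R_\mu(T)\le C\sqrt{VKT\log(eK\epsilon)}+\sum_{i>1}\Delta_i.$$

*In addition,*

$$\lim_{T\to\infty}\frac{R_\mu(T)}{\log T}=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_1)}.$$

**Remark 2.2 (Relation to the original statement).** This is Theorem 2.1 of Jin et al. (2023), with $\sum_i\Delta_i$ in place of $2\sum_i\Delta_i$. It includes ordinary TS ($\epsilon=1$) and the minimax optimal choice $\epsilon=1/K$.

**Remark 2.3 (The value of $V$ for Gamma rewards).** The original statement lists $V=\mu_1^2$, while its proof uses the variance $\mu_1^2/\alpha$ (see (A.26) there). For $\alpha\ge1$, our bound implies the listed one. For $\alpha<1$, it gives the listed one with constant $C/\sqrt\alpha$, and no algorithm can avoid a dependence on $\alpha$.

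To see this, take $\alpha=1/(2T)$ and the two instances with means $(1,\frac12)$ and $(\frac12,1)$. Each reward contributes at most $\alpha$ to the divergence between the two laws of the history. By Pinsker's inequality their total variation distance is at most $1/2$. The regret on one of the instances is therefore at least $T/8$.

## 3. Proof of the Regret Bound of $\epsilon$-TS

Let $a^*(t)=\max_ia_i(t)$ be the winning score. For $\delta>0$, define

$$N(\delta)=\#\{t\le T:a^*(t)<\mu_1-\delta\},\qquad H_i(\delta)=\#\{t\le T:A_t=i,\ a_i(t)\ge\mu_1-\delta\}.$$

If a suboptimal arm $i$ is pulled in round $t$, then either the round is counted by $H_i(\Delta_i/3)$, or $\Delta_i<3(\mu_1-a^*(t))$. Also, $\sum_t\max\{0,\mu_1-a^*(t)\}=\int_0^\infty N(\delta)\,\mathrm d\delta$. Hence

$$R_\mu(T)\le3\underbrace{\int_0^\infty\mathbb E N(\delta)\,\mathrm d\delta}_{I_1}+\underbrace{\sum_{i:\Delta_i>0}\Delta_i\,\mathbb E H_i(\Delta_i/3)}_{I_2}.\tag{3.1}$$

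We use three lemmas. The key one, Lemma 3.2, is proved in Section 3.3, and the other two in Appendix A.

### 3.1. Bounding Term $I_1$

Fix $\delta>0$ and put $x=\mu_1-\delta$. If $x\notin\mathcal M$, no score lies below $x$ and $N(\delta)=0$. So assume $x\in\mathcal M$.

Let $\mathcal R$ be the $\sigma$-field generated by the whole reward sequence of arm 1. As in (1.2), let $G_s$ be the probability, given $\mathcal R$, that a score of arm 1 based on $s$ rewards is at least $x$.

**Lemma 3.1.** $\ \mathbb E[N(\delta)\mid\mathcal R]\le\sum_{s\ge0}(1/G_s-1)$.

For $s\ge1$, let $q_s=\Pi_{1s}([x,\infty])$, and let $O_s=1/q_s-1$ be the posterior odds of underestimation.

**Lemma 3.2.** *With $n=18V/\delta^2$,*

$$\mathbb E\sum_{s\ge1}O_s<\infty\qquad\text{and}\qquad\mathbb E\Big[\Big(\sum_{s\ge1}O_s\Big)^{2/3}\Big]\lesssim n^{2/3}.$$

Let $s\ge1$. If $\hat\mu_{1s}\ge x$, then $G_s\ge q_s$, so $1/G_s-1\le O_s$. Otherwise $G_s=\epsilon q_s$, so $1/G_s=(1+O_s)/\epsilon$. For $s=0$ we have $G_0=1$, except in the Bernoulli model without initial pulls, where $1/G_0\le1/(\epsilon\delta)\le4V/(\epsilon\delta^2)$. Lemma 3.1 therefore gives

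$$\mathbb E[N(\delta)\mid\mathcal R]\le\frac1\epsilon\Big(U+\sum_{s\ge1}O_s\Big),\qquad U=\frac{4V}{\delta^2}+\sum_{s\ge1}\mathbb 1\{\hat\mu_{1s}<x\}.\tag{3.2}$$

The Chernoff bound (B.1) gives $\mathbb EU\le6V/\delta^2$. By the first part of Lemma 3.2,

$$\sup_T\mathbb EN(\delta)<\infty.\tag{3.3}$$

The left side of (3.2) is also at most $T$. Use $\min\{T,W\}\le T^{1/3}W^{2/3}$, the subadditivity of $w\mapsto w^{2/3}$, Jensen's inequality for $U$, and the second part of Lemma 3.2. The result is

$$\mathbb EN(\delta)\lesssim T^{1/3}\Big(\frac V{\epsilon\delta^2}\Big)^{2/3}=T\Big(\frac{\delta_*}\delta\Big)^{4/3},\qquad\delta_*=\sqrt{\frac V{\epsilon T}}.$$

We apply this for $\delta\ge\delta_*$, and $N(\delta)\le T$ for $\delta<\delta_*$. Since $\epsilon\ge1/K$,

$$I_1\lesssim T\delta_*=\sqrt{VT/\epsilon}\le\sqrt{VKT}.\tag{3.4}$$

### 3.2. Bounding Term $I_2$

Fix a suboptimal arm $i$ and $0<\delta<\Delta_i/2$. Put $y=\mu_i+\delta$ and $x=\mu_1-\delta$, so that $y<x$.

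**Lemma 3.3.** *If $s\ge1$ and $\hat\mu_{is}\le y$, then $\Pi_{is}([x,\infty])\le(\Delta_i/\delta)\,e^{-s\,\mathrm{kl}(y,x)}$.*

Take any $k$ with $0<k\le\mathrm{kl}(y,x)$, and let $s_0=\log_+(T\epsilon k)/k$. We sort the rounds counted by $H_i(\delta)$ according to $s=T_i(t)$.

- At most $1+s_0$ pulls of arm $i$ have $s\le s_0$.
- By (B.1), the expected number of pulls with $s>s_0$ and $\hat\mu_{is}>y$ is at most $2V/\delta^2$.
- If $s>s_0$ and $\hat\mu_{is}\le y$, the score can reach $x$ only through a posterior sample. By Lemma 3.3, this has conditional probability at most $\epsilon(\Delta_i/\delta)e^{-s_0k}\le\Delta_i/(\delta kT)$ in each round.

Adding the three contributions gives

$$\mathbb EH_i(\delta)\le1+\frac{2V}{\delta^2}+\frac{\log_+(T\epsilon k)+\Delta_i/\delta}{k}.\tag{3.5}$$

**Proof of the Worst-Case Regret Bound.** Let $\ell=\log(eK\epsilon)\ge1$ and $\Delta_*=\sqrt{VK\ell/T}$. The arms with $\Delta_i\le\Delta_*$ together contribute at most $T\Delta_*$ to $I_2$.

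For any other arm, put $u=\Delta_i/\Delta_*>1$. Apply (3.5) with $\delta=\Delta_i/3$ and $k=\Delta_i^2/(18V)$, which (2.2) permits. Since $T\epsilon k\le K\epsilon\ell u^2$, we have $4+\log_+(T\epsilon k)\le2\ell+2u\le4\ell u$. Thus

$$\Delta_i\,\mathbb EH_i(\Delta_i/3)\le\Delta_i+\frac{18V}{\Delta_i}\big(4+\log_+(T\epsilon k)\big)\le\Delta_i+\frac{72V\ell}{\Delta_*}.$$

Summing over the arms gives $I_2\le73\sqrt{VKT\ell}+\sum_i\Delta_i$. With (3.1) and (3.4), this proves the first claim. $\square$

**Proof of Asymptotic Optimality.** Fix a suboptimal arm $i$ and $0<\delta<\Delta_i/2$. Each pull of arm $i$ is counted by $N(\delta)$ or by $H_i(\delta)$. By (3.3), and (3.5) with $k=\mathrm{kl}(y,x)$,

$$\limsup_{T\to\infty}\frac{\mathbb E\,T_i(T+1)}{\log T}\le\frac1{\mathrm{kl}(\mu_i+\delta,\mu_1-\delta)}.$$

Let $\delta\downarrow0$, multiply by $\Delta_i$, and sum over $i$. This gives the required bound on the limit superior of $R_\mu(T)/\log T$. It holds on every instance, so the Lai–Robbins bound (Lemma B.3) applies and gives the matching limit inferior. $\square$

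### 3.3. Proof of Lemma 3.2

Write $L_s=L_{1s}$ and $\eta=\delta/3$, so that $n=2V/\eta^2$. Let $J=[x+\eta,x+2\eta]$ be the middle third of $[x,\mu_1]$. Integrals over $m$ are restricted to $\mathcal M$.

The Cauchy–Schwarz inequality gives $\int_JL_s\cdot\int_J(1/L_s)\ge\eta^2$. Hence

$$O_s\le\frac{\int_{m<x}L_s(m)\,\mathrm dm}{\int_JL_s(z)\,\mathrm dz}\le X_s:=\frac1{\eta^2}\int_J\int_{m<x}\frac{L_s(m)}{L_s(z)}\,\mathrm dm\,\mathrm dz.\tag{3.6}$$

This also holds in the improper Gamma case, where $O_s=0$. It suffices to prove both claims for $X_s$.

**Step 1: $X_s$ is a supermartingale.** Fix $m<x$ and $z\in J$, and put $\kappa=\theta_{\mu_1}-\theta_z$. The ratio $L_s(m)/L_s(z)$ is a product of $s$ independent factors, each with mean $\rho=\int p_mp_{\mu_1}/p_z$. From the form of the densities,

$$-\log\rho=\big[b(\theta_z+\kappa)-b(\theta_z)\big]-\big[b(\theta_m+\kappa)-b(\theta_m)\big]=\int_0^\kappa\big[b'(\theta_z+u)-b'(\theta_m+u)\big]\,\mathrm du.$$

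All arguments lie in $[\theta_m,\theta_{\mu_1}]$, where $0<b''\le V$ by (P1). It follows that $\kappa\ge(\mu_1-z)/V\ge\eta/V$, and that the integrand is nonnegative and at least $z-m-Vu$. Keeping only $u\le\eta/V$ and using $z-m\ge\eta$, we get

$$-\log\rho\ge\frac{\eta(z-m)}V-\frac{\eta^2}{2V}\ge\frac{\eta(z-m)}{2V}.$$

In particular $\rho\le1$. By Tonelli's theorem, $(X_s)_{s\ge1}$ is a nonnegative supermartingale in the filtration of the rewards of arm 1, and

$$\mathbb EX_s\le\frac1\eta\int_\eta^\infty e^{-s\eta u/(2V)}\,\mathrm du=\frac ns\,e^{-s/n}.\tag{3.7}$$

The right side is summable in $s$, which proves the first claim.

**Step 2: a fractional moment of one term.** Let $D_s=s\,\mathrm{kl}(\min\{\hat\mu_{1s},\mu_1\},\mu_1)$. For $z\in J$, put $w=\min\{\hat\mu_{1s},z\}$, so that $s\,\mathrm{kl}(w,z)\le D_s$. For $m<x$, (2.1) and (2.2) give

$$\log\frac{L_s(m)}{L_s(z)}\le s\int_m^z\frac{u-w}{v(u)}\,\mathrm du=s\,\mathrm{kl}(w,z)-s\,\mathrm{kl}(w,m)\le D_s-\frac{s(w-m)^2}{2V}.$$

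A Gaussian integral in (3.6) now yields $X_s\le\sqrt{\pi n/s}\;e^{D_s}$. By (B.2), $\mathbb Ee^{2D_s/3}\le3$, so $\mathbb EX_s^{2/3}\le3(\pi n/s)^{1/3}$.

We use this bound for $s\le n$, and (3.7) with Jensen's inequality for $s>n$. In both cases,

$$\mathbb EX_s^{2/3}\lesssim(n/s)^{1/3}e^{-2s/(3n)}.\tag{3.8}$$

**Step 3: a fractional moment of the sum.** Let $X_s^*=\sup_{j\ge s}X_j$. Ville's inequality (Lemma B.2) gives $\mathbb E(X_s^*)^{2/3}\le3\,\mathbb EX_s^{2/3}$.

The sequence $X_s^*$ is nonincreasing, so a partial sum $W=\sum_{s\le S}X_s^*$ satisfies $W\ge sX_s^*$ for each $s\le S$. This gives the classical estimate for monotone sequences

$$W^{2/3}=\sum_{s\le S}X_s^*\,W^{-1/3}\le\sum_{s\le S}s^{-1/3}(X_s^*)^{2/3}.$$

Take expectations, let $S\to\infty$, and apply (3.8):

$$\mathbb E\Big[\Big(\sum_{s\ge1}X_s\Big)^{2/3}\Big]\le3\sum_{s\ge1}s^{-1/3}\,\mathbb EX_s^{2/3}\lesssim n^{1/3}\int_0^\infty s^{-2/3}e^{-2s/(3n)}\,\mathrm ds\lesssim n^{2/3}.\qquad\square$$

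## 4. Conclusion

We have reproved the worst-case and asymptotic guarantees of $\epsilon$-TS, for all four reward families and all $\epsilon\in[1/K,1]$, by one argument. Underestimation of the best arm is handled by the supermartingale (3.6), whose first moment gives the asymptotic bound and whose fractional moment gives the worst-case bound. This part uses only the flat prior and the variance bound (P1). Property (P2) is needed only for the posterior tail of a suboptimal arm.

## A. Proof of Supporting Lemmas

### A.1. Proof of Lemma 3.1

Fix $s$, and let $B_t$ be the event that $T_1(t)=s$ and $a_i(t)<x$ for all $i\ne1$. Condition on $\mathcal R$, the past, and the other arms' scores in round $t$. On $B_t$, the event $a_1(t)\ge x$ then has probability $G_s>0$.

When both events occur, arm 1 receives its $(s+1)$-th pull. This happens in at most one round, so $G_s\sum_t\mathbb P(B_t\mid\mathcal R)\le1$.

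The rounds with $T_1(t)=s$ counted by $N(\delta)$ are those in which $B_t$ occurs and $a_1(t)<x$. Their expected number given $\mathcal R$ is

$$(1-G_s)\sum_{t\le T}\mathbb P(B_t\mid\mathcal R)\le\frac1{G_s}-1.$$

Summing over $s$ proves the lemma. $\square$

### A.2. Proof of Lemma 3.3

Let $c=(x-\mu_i)/(y-\mu_i)$, so that $1<c\le\Delta_i/\delta$. The dilation $\phi(m)=\mu_i+c(m-\mu_i)$ maps $y$ to $x$. For $m\ge y$ with $\phi(m)\in\mathcal M$, define

$$h(m)=\int_m^{\phi(m)}\frac{u-y}{v(u)}\,\mathrm du.$$

Since $\phi(m)-y\ge c(m-y)$, property (P2) gives

$$h'(m)=\frac{c\,(\phi(m)-y)}{v(\phi(m))}-\frac{m-y}{v(m)}\ge0.$$

Thus $h(m)\ge h(y)=\mathrm{kl}(y,x)$. By (2.1) and $\hat\mu_{is}\le y$, we also have $L_{is}(\phi(m))\le e^{-sh(m)}L_{is}(m)$. The substitution $u=\phi(m)$ then gives

$$\int_{\mathcal M\cap[x,\infty)}L_{is}(u)\,\mathrm du\le c\,e^{-s\,\mathrm{kl}(y,x)}\int_{\mathcal M}L_{is}(m)\,\mathrm dm.$$

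This proves the lemma when the posterior is proper. In the remaining case the rewards are Gamma and $\alpha s\le1$. Then (2.1) gives $s\,\mathrm{kl}(y,x)\le\log(x/y)\le\log c$, so the claimed upper bound is at least $1$. $\square$

## B. Some Useful Inequalities

**Lemma B.1 (Chernoff).** *For $y\in\mathcal M$, the quantity $e^{-s\,\mathrm{kl}(y,\mu_i)}$ bounds $\mathbb P(\hat\mu_{is}\le y)$ if $y\le\mu_i$, and bounds $\mathbb P(\hat\mu_{is}\ge y)$ if $y\ge\mu_i$.*

*Proof.* The ratio $L_{is}(y)/L_{is}(\mu_i)$ has mean $1$. By (2.1), it is at least $e^{s\,\mathrm{kl}(y,\mu_i)}$ on the event in question. Apply Markov's inequality. $\square$

We use two consequences. First, (2.2) and $\sum_{s\ge1}e^{-s\delta^2/(2V)}\le2V/\delta^2$ give

$$\sum_{s\ge1}\mathbb P(\hat\mu_{1s}<\mu_1-\delta)\le\frac{2V}{\delta^2},\qquad\sum_{s\ge1}\mathbb P(\hat\mu_{is}>\mu_i+\delta)\le\frac{2V}{\delta^2},\tag{B.1}$$

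where the second bound requires $\delta\le\Delta_i$.

Second, $y\mapsto\mathrm{kl}(y,\mu_1)$ is continuous and decreasing for $y\le\mu_1$. So the variable $D_s$ of Section 3.3 satisfies $\mathbb P(D_s>u)\le e^{-u}$ for all $u\ge0$, and

$$\mathbb Ee^{2D_s/3}\le1+\int_0^\infty\tfrac23e^{2u/3}e^{-u}\,\mathrm du=3.\tag{B.2}$$

**Lemma B.2 (Ville, 1939).** *A nonnegative supermartingale $(X_s,\mathcal F_s)$ satisfies $\mathbb P(\sup_{j\ge s}X_j>\lambda\mid\mathcal F_s)\le X_s/\lambda$ for every $\lambda>0$. Consequently,*

$$\mathbb E\Big[\sup_{j\ge s}X_j^{2/3}\Big]\le\mathbb E\int_0^\infty\tfrac23\lambda^{-1/3}\min\{1,X_s/\lambda\}\,\mathrm d\lambda=3\,\mathbb EX_s^{2/3}.$$

**Lemma B.3 (Lai & Robbins, 1985; see Lattimore & Szepesvári, 2020, Theorem 16.2).** *Fix a family in Table 1. Suppose a policy has $R_\mu(T)=o(T^p)$ for all $p>0$ and all $\mu\in\mathcal M^K$. Then, on every instance,*

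$$\liminf_{T\to\infty}\frac{R_\mu(T)}{\log T}\ge\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_1)}.$$
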